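\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ints}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}

\title{On a Short Proof of the Mean-Field Limit for Density-Dependent
Population Processes with Time-Varying Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a mean-field scaling, a density-dependent population process is
approximated by an ordinary differential equation. Lu, Squillante and Wu
extended the almost sure form of this theorem of Kurtz to time-varying rates.
We give a short proof, in which one inequality reduces all of the randomness to
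an average of independent, identically distributed real random variables. We
assume that the processes are driven by common Poisson processes, that the
drift is Lipschitz on compact sets, and that the usual first-moment bound on
the jump rates is integrable in time. The last condition is weaker than the one
implicit in the original proof, and an example shows that finiteness of the
bound at each time does not suffice. The same estimate yields convergence of
optimal costs when the assumptions hold uniformly in the control, the limiting
trajectories remain in a compact set, and the costs are bounded and
equicontinuous in the state.
\end{abstract}

\section{Introduction}
Density-dependent Markov processes are a standard model for epidemics, chemical
reactions and other large systems of interacting particles. Their approximation
by ordinary differential equations (ODEs) was justified by
Kurtz~\cite{Kurt70,Kurt71}. In the form given by Ethier and
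Kurtz~\cite[Chapter~11, Theorem~2.1]{EthKur86}, the approximation holds almost
surely (a.s.) and uniformly on bounded time intervals, and it allows infinitely
many types of jumps under only a first-moment condition. Lu, Squillante and
Wu~\cite[Theorem~2.1]{LuSqWu17} carried this result over to time-varying rates
and made it the basis of their study of optimal control.

Several approaches to such limits are available. Darling and
Norris~\cite{DarNor08} derive error probabilities from martingale inequalities,
given second or exponential moments of the jumps. Armbruster~\cite{Armb16}
obtains mean-square convergence by elementary means, given a bounded state
space and a smooth drift. Britton and Pardoux~\cite[Theorem~2.2.7]{BriPar19}
treat time-dependent rates with finitely many types of jumps. For the a.s.\
statement under a first-moment condition, the simplest proof that we know is
still the one in~\cite{EthKur86}, which is followed in~\cite{LuSqWu17}. It
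combines
\begin{enumerate}
\item[(i)] a reduction from local to global bounds on the rates;
\item[(ii)] the functional strong law for each driving Poisson process;
\item[(iii)] a second strong law, for a random series that dominates the noise;
\item[(iv)] the extension of dominated convergence to majorants that vary along
the sequence;
\item[(v)] Gronwall's inequality.
\end{enumerate}

Our aim is a proof with fewer parts. We cut each Poisson process into blocks
whose length is proportional to the integrated bound on its rate. The entire
noise, over all times and all types of jumps, is then at most a constant plus a
sum of independent, identically distributed (i.i.d.) real random variables. The
ordinary strong law for this sum replaces (ii), (iii) and (iv), and a limit is
exchanged with a sum only in a fixed numerical series. A single first-crossing
argument then does the work of both (i) and (v).

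The Poisson representation and the separation of noise from drift are due to
Kurtz; see~\cite{EthKur86}. The other devices are also classical. Interpolation
by monotonicity comes from the proof of the Glivenko--Cantelli theorem.
Bounding by a sum over blocks is the easy half of the subadditive ergodic
theorem~\cite{King68}, and Steele~\cite{Stee78} used subadditivity to prove
uniform laws of large numbers. The first-crossing argument is the usual
comparison argument for ODEs, applied within a tube around the limit path as
in~\cite{DarNor08}. Our contribution is the block
inequality~\eqref{eq:block} as a route to the mean-field limit, which we have
not seen used for this purpose.

One hypothesis needs care. As printed, \cite[Theorem~2.1]{LuSqWu17} requires the
first-moment bound to be finite at each time separately, whereas its proof uses
a bound that is valid over a whole time interval. We show that the statement is
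false on the first reading. We prove it on the second reading, and more
generally whenever the bound is integrable in time, with no other added
hypothesis and no change in the conclusion.

Section~\ref{sec:stochastic} gives the model and the proof, and then applies
the proof to optimal control and to viral propagation.
Appendix~\ref{app:lemmas} contains the counterexample, together with a lemma
needed only for state spaces that are neither open nor closed.
Appendix~\ref{app:basic} states the strong law that we use.

\section{Density-Dependent Population Processes}
\label{sec:stochastic}
After fixing notation, we prove the mean-field limit in
Section~\ref{sec:process}. The two remaining subsections contain consequences
of that proof.

\subsection{Mathematical Model}
\label{sec:model}
We use the model of~\cite{LuSqWu17}. Let $\Omega\subset\Reals^d$, and let
$\beta_{\ell,t}:\Omega\to[0,\infty)$, for $\ell\in\Ints^d\setminus\{0\}$ and
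$t\ge0$, be rate functions that are continuous in $t$. The system of size $n$
is a right-continuous process $Z_n$ in $\Omega\cap n^{-1}\Ints^d$ that jumps
from $x$ to $x+\ell/n$ at rate $n\beta_{\ell,t}(x)$. Its drift is
$F_t(x):=\sum_\ell \ell\,\beta_{\ell,t}(x)$, where the series is taken to be
absolutely convergent. Let $W_\ell$ be independent unit-rate Poisson processes,
the same for every $n$, and put $\bar W_\ell(v):=W_\ell(v)-v$. As
in~\cite{EthKur86,LuSqWu17}, the systems are coupled through the equation
\begin{equation}\label{eq:rep}
Z_n(t)=Z_n(0)+\sum_\ell\frac{\ell}{n}\,
\bar W_\ell\Big(n\int_0^t\beta_{\ell,s}(Z_n(s))\,ds\Big)
+\int_0^tF_s(Z_n(s))\,ds .
\end{equation}

Fix an arbitrary horizon $T>0$. For $K\subset\Omega$, define
\begin{equation}\label{eq:constants}
b_\ell(K):=\int_0^T\sup_{x\in K}\beta_{\ell,s}(x)\,ds,
\qquad B_K:=\sum_\ell|\ell|\,b_\ell(K).
\end{equation}
The integrand is a supremum of continuous functions of $s$, and hence is
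measurable. Let $M_K\in[0,\infty]$ be the least constant such that
\[
|F_t(x)-F_t(y)|\le M_K|x-y|,\qquad x,y\in K,\quad 0\le t\le T .
\]

\subsection{Mean-Field Limit of Process}
\label{sec:process}
The only moment bound that we need is
\begin{equation}\label{eq:moment}
\ex|\bar W_\ell(h)|\le\min\{2h,\sqrt h\},\qquad h\ge0,
\end{equation}
which holds because $W_\ell(h)$ is nonnegative with mean and variance $h$.

\begin{theorem}\label{thm:main}
Suppose that $B_K$ and $M_K$ are finite for each compact $K\subset\Omega$. Let
$Z_n$ satisfy~\eqref{eq:rep} on $[0,T]$ with $Z_n(0)\to z_0$ a.s., and let
$Z:[0,T]\to\Omega$ satisfy
\begin{equation}\label{eq:ode}
Z(t)=z_0+\int_0^tF_s(Z(s))\,ds .
\end{equation}
Then
\[
\lim_{n\to\infty}\,\sup_{t\le T}|Z_n(t)-Z(t)|=0\qquad a.s.
\]
\end{theorem}

\begin{proof}
Let $K:=\{x\in\Omega:\dist(x,Z([0,T]))\le r\}$, with $r>0$ so small that
$B:=B_K$ and $M:=M_K$ are finite. (If $\Omega$ is open or closed, then $K$ is
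compact for small $r$. For other sets $\Omega$, see Lemma~\ref{lem:local}.)
Write $b_\ell:=b_\ell(K)$ and
\[
\epsilon_n:=\frac1n\sum_\ell|\ell|\sup_{v\le nb_\ell}|\bar W_\ell(v)| .
\]

\emph{Step 1: $\epsilon_n\to0$ a.s.}
Fix an integer $m\ge1$, and cut the time axis of $W_\ell$ into blocks of length
$h_\ell:=mb_\ell$. The random variables
\[
\xi_k:=\sum_\ell|\ell|\,
\big|\bar W_\ell(kh_\ell)-\bar W_\ell((k-1)h_\ell)\big|,\qquad k\ge1,
\]
are i.i.d. Since $W_\ell$ is nondecreasing, every $v$ in the $k$th block
satisfies
\[
\bar W_\ell((k-1)h_\ell)-h_\ell\;\le\;\bar W_\ell(v)\;\le\;
\bar W_\ell(kh_\ell)+h_\ell .
\]
Thus $|\bar W_\ell(v)|$ is at most $h_\ell$ plus the sum of the absolute
increments of $\bar W_\ell$ over the first $k$ blocks. For every $\ell$, the
first $\lceil n/m\rceil$ blocks cover $[0,nb_\ell]$. Multiplying by $|\ell|$
and summing over $\ell$ therefore gives
\begin{equation}\label{eq:block}
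n\epsilon_n\;\le\;mB+\xi_1+\dots+\xi_{\lceil n/m\rceil}.
\end{equation}
By~\eqref{eq:moment} and the strong law of large numbers
(Theorem~\ref{thm:slln}),
\[
\limsup_{n\to\infty}\epsilon_n\;\le\;\frac{\ex\xi_1}{m}\;\le\;
\sum_\ell|\ell|\min\Big\{2b_\ell,\sqrt{b_\ell/m}\Big\}\qquad a.s.
\]
The terms of the last series tend to $0$ as $m\to\infty$ and are bounded by the
summable constants $2|\ell|b_\ell$. Hence its sum tends to $0$, and so
$\epsilon_n\to0$ a.s.

\emph{Step 2: if $0<\delta\le re^{-MT}$ and
$|Z_n(0)-z_0|+\epsilon_n<\delta$, then}
\begin{equation}\label{eq:barrier}
|Z_n(t)-Z(t)|<\delta e^{Mt},\qquad 0\le t\le T .
\end{equation}
Otherwise, by right-continuity, there is a first time $\tau\le T$ at which the
inequality fails. For $s<\tau$ we have $Z_n(s)\in K$. At $t=\tau$, the argument
of $\bar W_\ell$ in~\eqref{eq:rep} is therefore at most $nb_\ell$, and the
series there has norm at most $\epsilon_n$. Subtracting~\eqref{eq:ode}
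from~\eqref{eq:rep} gives the contradiction
\[
\delta e^{M\tau}\;\le\;|Z_n(\tau)-Z(\tau)|\;<\;
\delta+\int_0^\tau M\delta e^{Ms}\,ds\;=\;\delta e^{M\tau}.
\]

On the almost sure event that $\epsilon_n\to0$ and $Z_n(0)\to z_0$, Step~2
applies to every small $\delta$ once $n$ is large enough. This proves the
theorem.
\end{proof}

We now compare the hypotheses with those of~\cite[Theorem~2.1]{LuSqWu17}. The
Lipschitz condition there gives $M_K<\infty$ for every $T$. In place of
$B_K<\infty$, the printed condition is
\begin{equation}\label{eq:pointwise}
\sum_\ell|\ell|\sup_{x\in K}\beta_{\ell,t}(x)<\infty
\qquad\text{for each }t\ge0 .
\end{equation}
The proof in~\cite{LuSqWu17} bounds $\int_0^t\beta_{\ell,s}(Z_n(s))\,ds$ by $t$
times the supremum of the rate, and treats this bound as nondecreasing in $t$.
These steps are justified when the supremum is also taken over the times
$s\le t$. With~\eqref{eq:pointwise} read in that way,
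\[
B_K\le T\sum_\ell|\ell|\sup_{s\le T,\;x\in K}\beta_{\ell,s}(x)<\infty
\]
for every $T$, so Theorem~\ref{thm:main} gives the result in full. It also
contains the time-homogeneous theorem of~\cite{EthKur86}.
With~\eqref{eq:pointwise} read literally, the conclusion can fail; see
Proposition~\ref{prop:counter}.

Some form of the strong law must enter any proof. Indeed, for constant rates,
$Z_n(1)-Z_n(0)$ is the average of $n$ i.i.d.\ compound Poisson vectors, of
which only a finite mean is assumed.

\subsection{Mean-Field Limit of Optimal Control}
\label{sec:control}
Step~2 concerns one sample path at a time. It uses the rates only through the
bounds $b_\ell$ and $M$, and so it applies to all controls at once. We use this
to prove a precise version of~\cite[Theorem~2.2]{LuSqWu17}, where the action
set and the regularity of the data are left unspecified. The idea of comparing
a controlled path with the ODE driven by the actions taken along that path is
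due to Gast, Gaujal and Le~Boudec~\cite{GaGaBo12}, and it is also used
in~\cite{LuSqWu17}.

Let the rates $\beta_{\ell,t}(x,u)$ and the drift $F_t(x,u)$ depend on an
action $u$ in a measurable space $U$. The rates are jointly measurable and
continuous in $t$. Define $b_\ell(K)$, $B_K$ and $M_K$ as before, now taking
the suprema over $u\in U$ as well. The cost of a path $x(\cdot)$ under actions
$u(\cdot)$ is
\[
C(x,u):=\int_0^Tc_1(x(t),u(t))\,dt+c_2(x(T)).
\]
We make the following assumptions.
\begin{enumerate}
\item[(C1)] $B_K$ and $M_K$ are finite for each compact $K\subset\Omega$.
\item[(C2)] For each measurable $u:[0,T]\to U$, equation~\eqref{eq:ode} with
drift $F_s(\cdot,u(s))$ has a solution $Z^u$, and all these solutions lie in
one compact set $\Gamma\subset\Omega$.
\item[(C3)] The functions $c_1$ and $c_2$ are bounded and measurable, and they
are continuous in $x$, uniformly with respect to $u$.
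\end{enumerate}
Fix initial states $z_n\to z_0$. A \emph{controlled pair} $(Z_n,u_n)$ consists
of a measurable $U$-valued process $u_n$ and a solution of~\eqref{eq:rep} with
$Z_n(0)=z_n$, rates $\beta_{\ell,s}(\cdot,u_n(s))$ and drift
$F_s(\cdot,u_n(s))$. Let $\mathcal A_n$ be the class of admissible pairs, for
instance the nonanticipating ones. We require only that it contain a pair for
each deterministic measurable control. Put
\[
J_n^*:=\inf_{\mathcal A_n}\ex\,C(Z_n,u_n),\qquad J^*:=\inf_uC(Z^u,u).
\]

\begin{theorem}\label{thm:control}
Under (C1)--(C3), we have $J_n^*\to J^*$. If $u^*$ attains $J^*$, then
$\ex\,C(Z_n,u_n)\to J^*$ for controlled pairs of either of the following kinds.
\begin{enumerate}
\item[(a)] $u_n=u^*$.
\item[(b)] $u_n(t)=\pi(t,Z_n(t))$, where $\pi$ is measurable,
$u^*(t)=\pi(t,Z^{u^*}(t))$, the drift $F_t(x,\pi(t,x))$ is Lipschitz in $x$ on
compact sets uniformly in $t$, and $c_1(x,\pi(t,x))$ is continuous in $x$.
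\end{enumerate}
\end{theorem}

\begin{proof}
Define $r$, $K$, $M$ and $\epsilon_n$ as in the proof of
Theorem~\ref{thm:main}, with $\Gamma$ in place of $Z([0,T])$. None of them
depends on the control. For $0<\delta\le re^{-MT}$, let $\kappa(\delta)$ be the
supremum of
\[
|c_1(x,u)-c_1(y,u)|+|c_2(x)-c_2(y)|
\]
over $u\in U$, $y\in\Gamma$ and $x\in\Omega$ with $|x-y|\le\delta e^{MT}$. By
(C3) and the compactness of $\Gamma$, we have $\kappa(\delta)\to0$ as
$\delta\to0$.

By Step~1, the event $E_n:=\{|z_n-z_0|+\epsilon_n<\delta\}$ has probability
tending to $1$. On $E_n$, Step~2 applied to the realized actions of any
controlled pair gives
\[
|C(Z_n,u_n)-C(Z^{u_n},u_n)|\le(T+1)\kappa(\delta).
\]
Let $\bar C$ be a bound on $|C|$, and put
$\eta_n:=(T+1)\kappa(\delta)+2\bar C\,\pr(E_n^c)$. Since
$C(Z^{u_n},u_n)\ge J^*$ on every sample path, each controlled pair has
$\ex\,C(Z_n,u_n)\ge J^*-\eta_n$. Each deterministic control $u$ has
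$|\ex\,C(Z_n,u)-C(Z^u,u)|\le\eta_n$. Hence $|J_n^*-J^*|\le\eta_n$. Letting
$n\to\infty$ and then $\delta\to0$ proves both $J_n^*\to J^*$ and case~(a).

In case (b), decrease $r$ so that the closed-loop drift is Lipschitz on $K$
(Lemma~\ref{lem:local}). The closed-loop rates obey the same bounds $b_\ell$,
so Steps~1 and~2 show that $Z_n\to Z^{u^*}$ uniformly on $[0,T]$, a.s. The
expected costs then converge by bounded convergence.
\end{proof}

Boundedness of the costs alone would not suffice. For example, take a single
action, $c_1=0$, and $c_2$ the indicator of $\mathbb Q^d$, in any model with
$Z(T)\notin\mathbb Q^d$; then $J_n^*=1$ and $J^*=0$. B\"auerle and
H\"ofer~\cite{BauHof23} show that a discontinuous optimal feedback need not be
asymptotically optimal, which is why (b) carries regularity conditions.

\subsection{Viral Propagation: Special Case}
\label{sec:viral}
The viral-propagation model receives a separate proof
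in~\cite[Theorem~2.3]{LuSqWu17}, through differential inequalities for moments.
Here $\Omega=\{(x,y):x,y\ge0,\ x+y=1\}$, and the only nonzero rates are
\[
\beta_{(-1,1),t}(x,y)=\lambda(t)xy,\qquad \beta_{(1,-1),t}(x,y)=\mu(t)y .
\]

\begin{corollary}
Let $\lambda$ and $\mu$ be continuous and nonnegative, and let $Z_n$
satisfy~\eqref{eq:rep} with $Z_n(0)\to(1-y_0,y_0)$ a.s. Let $Z=(1-Y,Y)$, where
\[
\dot Y=\lambda(t)(1-Y)Y-\mu(t)Y,\qquad Y(0)=y_0 .
\]
Then, for every $T$, $\sup_{t\le T}|Z_n(t)-Z(t)|\to0$ a.s.\ and in mean square.
In particular, $Z_n\to Z$ a.s.\ in the Skorohod $J_1$ topology.
\end{corollary}

\begin{proof}
The right side of the ODE vanishes at $Y=0$ and is nonpositive at $Y=1$, so $Z$
stays in $\Omega$. We have $B_\Omega\le\sqrt2\int_0^T(\lambda+\mu)\,dt$ and
$M_\Omega\le\max_{[0,T]}(\lambda+\mu)$, so Theorem~\ref{thm:main} applies.
Mean-square convergence follows because $\Omega$ is bounded, and locally
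uniform convergence implies $J_1$ convergence.
\end{proof}

\section{Conclusion}
When the drift is Lipschitz on compact sets and the first-moment bound on the
rates is integrable in time, the almost sure mean-field limit follows from the
block inequality~\eqref{eq:block}, the ordinary strong law and the
first-crossing bound~\eqref{eq:barrier}. The argument is the same for constant
and time-varying rates, and for finitely and infinitely many types of jumps.
Under (C1)--(C3), it also gives the convergence of optimal costs.

\appendix
\section{Additional Results}
\label{app:lemmas}
We first show that finiteness at each time cannot replace the condition
$B_K<\infty$.

\begin{proposition}\label{prop:counter}
There are rates on $\Omega=\Reals$, each jointly continuous and Lipschitz in
$x$, that satisfy~\eqref{eq:pointwise} and have $F\equiv0$, and there are
solutions of~\eqref{eq:rep} with $Z_n(0)\to0$, such that
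\[
\pr\Big(\sup_{t\le1}|Z_n(t)|\ge\tfrac12\Big)\to1 .
\]
Thus $Z_n$ does not converge uniformly to the solution $Z\equiv0$
of~\eqref{eq:ode}, even in probability.
\end{proposition}

\begin{proof}
For $k\ge2$, choose a continuous function $a_k\ge0$ that has integral $1$ and
vanishes outside $(\frac1{k+1},\frac1k)$. Put
\[
g_k(x):=\max\{0,\,1-2k^2|x-1/k|\},\qquad
\beta_{k,t}(x)=\beta_{-k,t}(x):=a_k(t)g_k(x),
\]
and let all other rates be zero. By symmetry, $F\equiv0$. At each time at most
two rate functions are nonzero, so~\eqref{eq:pointwise} holds.

Each $g_k$ vanishes outside $(0,1)$. Moreover, $g_k(1/n)=0$ for $n\ne k$,
because $|1/n-1/k|\ge1/(k(k+1))\ge1/(2k^2)$. For $n\ge2$, start $Z_n$ at $1/n$.
The only possible jumps are then $\ell=\pm n$, each at rate $na_n(t)$. They
lead to the states $1/n\pm1$, where all rates vanish. In
particular,~\eqref{eq:rep} has a solution for all time, and its series has at
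most two nonzero terms. A jump occurs before time $1$ with probability
$1-e^{-2n}$, and after it $|Z_n|\ge1/2$.
\end{proof}

The next lemma allows Theorem~\ref{thm:main} to be stated, as
in~\cite{LuSqWu17}, with no assumption on the set $\Omega$.

\begin{lemma}\label{lem:local}
Let $N_K$ denote either $B_K$ or $M_K$, with or without the supremum over
actions, and suppose that $N_K<\infty$ for each compact $K\subset\Omega$. Let
$\Gamma\subset\Omega$ be compact, and put
$K(r):=\{x\in\Omega:\dist(x,\Gamma)\le r\}$. Then $N_{K(r)}<\infty$ for all
small $r>0$.
\end{lemma}

\begin{proof}
The quantity $N_K$ increases with $K$. We claim that it is the supremum of
$N_A$ over the finite sets $A\subset K$. For $M_K$, two-point sets suffice. For
$B_K$, note that the sets
\[
\{(s,y)\in[0,T]\times\Reals: y<\beta_{\ell,s}(x)\},\qquad x\in K,
\]
are open in $[0,T]\times\Reals$, and remain so if the rate is replaced by its
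supremum over actions. For each $\ell$, countably many of them therefore have
the same union as the whole family. Hence the suprema in~\eqref{eq:constants}
can be taken over one countable subset of $K$, for all $\ell$ and $s$, and the
claim follows by monotone convergence.

Suppose that $N_{K(1/j)}=\infty$ for every $j$, and choose finite sets
$A_j\subset K(1/j)$ with $N_{A_j}\ge j$. The set
$K':=\Gamma\cup\bigcup_jA_j\subset\Omega$ is compact, since any open set
containing $\Gamma$ contains all but finitely many of the $A_j$. But
$N_{K'}\ge j$ for every $j$, which is a contradiction.
\end{proof}

\section{A Classical Result}
\label{app:basic}
The proof of Theorem~\ref{thm:main} uses one limit theorem of probability
theory.

\begin{theorem}[Kolmogorov's strong law; see~\cite{Durr19}]\label{thm:slln}
If $\xi_1,\xi_2,\dots$ are i.i.d.\ real random variables with
$\ex|\xi_1|<\infty$, then $(\xi_1+\dots+\xi_k)/k\to\ex\xi_1$ a.s.\ as
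$k\to\infty$.
\end{theorem}

\end{document}
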